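# OPTIMAL CONVEX FINITE-SUM OPTIMIZATION WITH BOUNDED, INDIVIDUALLY SMOOTH NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex average of $n$ possibly nonconvex functions can be minimized by sampling, which exploits a bound on the gradient noise, or by variance reduction, which exploits its smoothness. We determine the optimal number of gradient evaluations when both properties hold for every component. Our upper and lower bounds match up to universal constants for convex, strongly convex, and Polyak–Łojasiewicz (PL) objectives. They cover every $n$, noise radius, and noise smoothness, for condition numbers $\kappa\ge2$ and relative accuracy below a universal constant. In particular, for $L$-smooth components with a strongly convex average, no noise bound, and $\kappa\ge\max\{4,\sqrt n\}$, reducing the gap from $\Delta$ to $\eta$ takes $\Theta(n^{3/4}\sqrt\kappa\log(\Delta/\eta))$ evaluations. To our knowledge, the best earlier lower bound for this class was smaller by $n^{1/4}$ at large $\kappa$. The lower bounds hold in sufficiently large dimension for arbitrary randomized algorithms that select components adaptively and observe exact function values. They rest on a convex chain whose stages open only after a quarter of the components have been queried.

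## 1 INTRODUCTION

Finite-sum methods rely on two kinds of agreement between a component and the average. Stochastic approximation needs their gradients to be close. Variance reduction needs the difference of their gradients to change slowly. Neither needs the components to be convex, and convex averages of nonconvex components arise, for example, in principal component analysis (Garber & Hazan, 2015). We ask how fast such an average can be minimized when both kinds of agreement hold for every component at every point.

Two parts of this question have been open. The first concerns bounded noise. Anonymous (2026) determines the strongly convex and PL complexities when $n\ge S:=\sigma^2/(\mu\eta)$, where a finite sum is as hard as an infinite population. That paper leaves open the range $n<S$, where an exact gradient becomes affordable.

The second concerns smoothness. With $L$-smooth convex components, the coefficient of $\sqrt\kappa$ in the optimal rate is $\sqrt n$. Without componentwise convexity, the best algorithms pay $n^{3/4}$ (Shalev-Shwartz, 2016; Allen-Zhu, 2018). The known lower bounds with this coefficient assume smoothness only in mean square. Their individual components are less smooth by a factor $\sqrt n$, so they do not show that the extra factor is necessary for smooth components.

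We settle both parts. Our main finding is that neither uniform bound improves on its mean-square counterpart. If each centered component gradient is $H$-Lipschitz, the number of passes over the data is governed by the effective smoothness $\min\{L,H/\sqrt n\}$. An optimal method samples while that is cheaper, and then switches to variance reduction. For convex objectives, combining the two assumptions gives no gain over using the better one.

The main difficulty is convexity. Smooth components force the information about each new direction to be shared among many of them, so a few evaluations already give a weak estimate of it. A nonconvex objective can clip its input and ignore weak estimates. In the classical convex chains, an algorithm can instead magnify such an estimate and expose the next direction. We build a convex gate on which magnification has no effect, and split the resulting objective into smooth components that each disclose one new coordinate.

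Section 2 fixes the model and Section 3 gives the results. Sections 4 and 5 describe the ideas and earlier work. The appendices contain all proofs.

## 2 MODELS AND COMPLEXITY CRITERIA

Let $F=n^{-1}\sum_{i=1}^nf_i$ on $\mathbb R^d$, with differentiable components and $L$-Lipschitz $\nabla F$. Put $\zeta_i=\nabla f_i-\nabla F$. We assume

$$\|\zeta_i(x)\|\le\sigma,\qquad \|\zeta_i(x)-\zeta_i(y)\|\le H\|x-y\|\qquad\text{for all }i,x,y. \tag{1}$$

Here $\sigma,H\in[0,\infty]$, and an infinite value removes the assumption. Components may be nonconvex.

An *evaluation* selects $i$ and $x$ and returns $\nabla f_i(x)$. In the lower bounds it also returns $f_i(x)$ and $F(x)$. Algorithms start at the origin, may be randomized and adaptive, and may query or output any point. The goal is $\mathbb EF(\widehat x)-F_\star\le\eta$. The *optimal complexity* is the least fixed evaluation budget that achieves this on the whole class, in every finite dimension.

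In the convex class, some minimizer has norm at most $R$. In the $\mu$-strongly convex and PL classes, $F(0)-F_\star\le\Delta$. The PL condition is $\|\nabla F\|^2\ge2\mu(F-F_\star)$. Write

$$\kappa=\frac L\mu,\qquad S=\frac{\sigma^2}{\mu\eta},\qquad L_r=\min\Big\{L,\frac H{\sqrt r}\Big\},\qquad k_r=\frac{L_r}\mu. \tag{2}$$

The letters $c,C$ denote positive universal constants, and all constants in asymptotic notation are universal.

## 3 MATCHING COMPLEXITY BOUNDS

Table 1 lists the principal special case. The theorems allow $H$ and $L$ to vary separately.

**Table 1:** Optimal complexity with $L$-smooth components and noise radius $\sigma$. The accuracy ranges are those of the theorems. The last two rows assume $\kappa\ge\max\{4,\sqrt n\}$ and $n\le S$.

| Objective | Optimal complexity |
|---|---|
| Convex | $\sqrt{LR^2/\eta}+\min\{\sigma^2R^2/\eta^2,\ n+n^{3/4}\sqrt{LR^2/\eta}\}$ |
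| Strongly convex | $\sqrt\kappa\log\frac\Delta\eta+n^{3/4}\sqrt\kappa\,\log\big(1+\min\{\frac\Delta\eta,\frac S{n^{3/4}\sqrt\kappa}\}\big)$ |
| PL | $\kappa\log\frac\Delta\eta+\sqrt n\,\kappa\log\big(1+\min\{\frac\Delta\eta,\frac Sn\}\big)$ |

### 3.1 Convexity and strong convexity

**Theorem 1 (Convex objectives).** *Under (1), for $0<\eta\le cLR^2$, the optimal complexity is*

$$\Theta\left(\sqrt{\frac{LR^2}\eta}+\min\left\{\frac{\sigma^2R^2}{\eta^2},\ n+n\sqrt{\frac{L_nR^2}\eta}\right\}\right). \tag{3}$$

**Theorem 2 (Strongly convex objectives).** *Let $\tau=1/\log(1+k_n^{-1/2})$, with $\tau=0$ if $H=0$. Under (1), for $\kappa\ge2$ and $0<\eta\le c\Delta$, the optimal complexity is*

$$\Theta\left(\sqrt\kappa\log\frac\Delta\eta+\min\{n,S\}+n\tau\log\left(1+\min\left\{\frac\Delta\eta,\frac S{n(1+\tau)}\right\}\right)\right). \tag{4}$$

For $k_n\ge1$ we have $\tau\asymp\sqrt{k_n}$. The online cost $S$ therefore persists well beyond one pass, until $S$ reaches $n\sqrt{k_n}$. After that point, each halving of the gap costs order $\sqrt{k_n}$ passes. For small $k_n$, one pass supports order $\log(1/k_n)$ halvings.

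**Corollary 3 (Smooth components).** *Replace the second condition in (1) by $L$-smoothness of every $f_i$. Then (3) holds with $H=L$, and so does (4) when $\kappa\ge4$. For $\sigma=\infty$ the rates are*

$$\Theta\left(n+n^{3/4}\sqrt{\frac{LR^2}\eta}\right)\qquad\text{and}\qquad\Theta\left(n+\frac{n\log(\Delta/\eta)}{\log(1+n^{1/4}/\sqrt\kappa)}\right).$$

*The second is $\Theta(n^{3/4}\sqrt\kappa\log(\Delta/\eta))$ when also $\kappa\ge\sqrt n$.*

This class contains the class with smoothness parameters $(L/2,L/2)$ in place of $(L,H)$, and is contained in the class with $(L,2L)$. Those two classes have rates of the same order, which proves the corollary.

### 3.2 PL geometry

**Theorem 4 (PL objectives).** *Let $r=\min\{n,1+\lfloor S\rfloor\}$ and $\widehat\tau=1/\log(1+1/k_r)$, with $\widehat\tau=0$ if $H=0$. Under (1), for $\kappa\ge2$ and $0<\eta\le c\Delta$, the optimal complexity is*

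$$\Theta\left(\kappa\log\frac\Delta\eta+r+r\widehat\tau\log\left(1+\min\left\{\frac\Delta\eta,\frac Sr\right\}\right)\right). \tag{5}$$

For $n\ge S$, (4) and (5) reduce to the rates of Anonymous (2026). Our algorithms use only the mean-square versions of (1). All three theorems therefore hold for that larger class too.

### 3.3 Visits to components

A *visit* is a maximal run of consecutive evaluations of one component. It models a contact with a client that performs many local steps.

**Corollary 5 (Visits).** *Let $n\ge4$, $\sigma=\infty$, $\kappa\ge2$, $\eta\le c\Delta$, and $\mu\sqrt n\le H\le L\sqrt n$. On the strongly convex class, an algorithm with any finite, dimension-independent evaluation budget needs $\Omega(n^{3/4}\sqrt{H/\mu}\log(\Delta/\eta))$ visits in the worst case.*

## 4 PROOF IDEAS

### 4.1 A convex gate that requires a quorum

Each stage has $n$ hidden coordinates, one assigned to each component. Consider

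$$u(y)=-\frac1{\sqrt n}\sum_{i=1}^ny_i+\frac12\sqrt{1+\|y\|^2}.$$

This function is convex, Lipschitz, and smooth, and it decreases linearly along the all-ones direction. If $y$ has at most $n/4$ nonzero entries, Cauchy–Schwarz gives $u(y)\ge0$, however large those entries are. In a smoothed version of $\max_{j\le T}[u(y_j)-3j]$, stage $j+1$ therefore stays invisible until more than $n/4$ coordinates of stage $j$ are known.

A quadratic term with curvature of order $T^{-2}$ leaves a gap of order $T$. If the noise radius and noise smoothness are $O(\sqrt n)$, the cost $nT$ matches both $S$ and $n^{3/4}\sqrt{H/\mu}$.

### 4.2 Smooth components

To conceal an undiscovered coordinate, every component except its owner must have partial derivative exactly zero there. We arrange this in two steps.

First, we linearize the objective in all coordinates smaller than a tiny threshold $a$. This creates negative curvature, almost all of it in those coordinates. We repair it with an isotropic quadratic whose curvature is removed along a coordinate once that coordinate exceeds $2a$. The repair reveals no direction, and its effect on the minimizer vanishes with $a$.

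Second, we transfer each linear coefficient to its owner. The coefficients have second derivatives of order $1/a$, so multiplying them by the owner's coordinate would destroy smoothness. We integrate along that coordinate instead, widening the threshold to $|t|/\sqrt n$ at position $t$. Each other coordinate meets this moving threshold during only one doubling of $t$. The resulting smoothness is $O(\sqrt n)$, independently of $a$.

### 4.3 High accuracy and PL geometry

For the logarithmic factor, we nest copies of the chain at geometrically decreasing scales. Each copy enters twice: once to hold its own variables at their optimum, and once to conceal the next copy. A simpler gated quadratic handles PL objectives and small $k_n$.

### 4.4 Matching algorithms

An outer accelerated method computes one exact gradient per iteration. Its proximal subproblem is solved by an accelerated stochastic method using gradient differences. The proximal penalty absorbs their variance, so the inner solve adds no logarithm. When $k_n<1$, the same exact gradient serves several restarts.

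## 5 RELATION TO PREVIOUS LOWER BOUNDS

Woodworth & Srebro (2016) prove the $\sqrt{n\kappa}$ lower bound for randomized algorithms and smooth convex components. Zhou & Gu (2019) and Han et al. (2024) obtain the coefficient $n^{3/4}$ under mean-square smoothness, for restricted classes of algorithms. Hannah et al. (2018) identify a logarithmic speedup for well-conditioned convex components. Lin et al. (2023) establish the communication rate $n+n^{3/4}\sqrt{H/\mu}$, up to logarithms, under average similarity. Corollary 5 gives the lower bound when every client is similar to the average.

The closest works are Anonymous (2026) and Peng et al. (2026). Both spread each hidden direction over many components. The first supplies our model, the open range $n<S$, and the treatment of exact values through adaptive projections. The second closes the nonconvex and PL gaps under individual smoothness. The case $\sigma=\infty$, $H\asymp L$ of Theorem 4 should be credited to that work; our addition there is the dependence on $\sigma$ and $H$. A PL lower bound does not imply one for convex objectives, where acceleration is available.

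Several ingredients are established. Smoothed maxima appear in the lower bounds of Guzmán & Nemirovski (2015) and Agarwal & Hazan (2018). Hidden chains follow Woodworth & Srebro (2016) and Carmon et al. (2020), and localizing noise near the frontier follows Arjevani et al. (2023). Geometrically weighted PL chains appear in Yue et al. (2023) and Anonymous (2026). Our algorithms combine accelerated stochastic approximation (Lan, 2012), sliding (Lan, 2016), and the estimators of Johnson & Zhang (2013) and Fang et al. (2018). The convex gate and its decomposition into smooth components are the new steps.

## 6 DISCUSSION

Uniform bounds on the size and smoothness of finite-sum noise give the same worst-case rates as mean-square bounds. In particular, the factor $n^{1/4}$ separating convex from nonconvex components is unavoidable at large condition numbers. Our instances need large dimension and nonconvex components. We do not treat the limit $\kappa\downarrow1$, or the subclass of (1) in which every component is convex.

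## STATEMENT ON THE USE OF AI

An AI system developed the results and wrote this manuscript. The proofs have not been independently refereed.

## REPRODUCIBILITY STATEMENT

No experiments are involved. Every construction and algorithm is defined and analyzed below.

## A INFORMATION BOUNDS FOR QUORUM CHAINS

Dots denote derivatives along a line with direction $\dot x$. Our functions have Lipschitz gradients, so second derivatives exist almost everywhere on each line and can be integrated. *Curvature in $[p,q]$* means $p\|\dot x\|^2\le\ddot F\le q\|\dot x\|^2$.

Fix a smooth nondecreasing $\chi$ that is zero on $(-\infty,1/4]$ and one on $[1/2,\infty)$. Fix a smooth odd $\varphi$ with $0\le\varphi'\le1$, $\varphi'=1$ on $[-1,1]$, and $\varphi'=0$ outside $[-2,2]$. Thus $|\varphi|\le2$.

### A.1 Stages and ownership

Let $r,T,E\ge1$ be integers and $0<\rho\le1/2$. There are $m=(E+1)T$ *stages* $x_j\in\mathbb R^r$, divided into consecutive *epochs* $x^0,\dots,x^E$ of $T$ stages each. A stage in epoch $e$ has scale $w_j=\rho^e$.

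Fix $0<a\le w_m/(20\sqrt r)$. A coordinate is *small* if its magnitude is at most $a$. Let $[x]_a$ be the vector with entries $(|x_{j,i}|-a)_+$. A point is *$j$-blocked* if every coordinate after stage $j$ is small and at most $r/4$ coordinates of stage $j$ are not.

A *quorum chain* consists of Lipschitz functions $G,A_1,\dots,A_r$ with Lipschitz gradients and bounded $A_i$, satisfying the following. At every $j$-blocked point, for every small coordinate $(l,i)$ with $l\ge j$,

$$\partial_{l,i}A_{i'}=\mathbf 1\{i'=i\}\,r\,\partial_{l,i}G,\qquad\text{and}\qquad\partial_{l,i}G=0\ \text{ if }l>j. \tag{6}$$

Both of our chains use the cutoff

$$\Gamma_j(x)=1-\chi\big(64\|[x_{j+}]_a\|^2/w_j^2\big), \tag{7}$$

where $x_{j+}$ collects the later stages of the same epoch $e$. It has zero partial derivative in every small coordinate, and

$$|\dot\Gamma_j|\le C\|\dot x^e\|/w_j,\qquad|\ddot\Gamma_j|\le C\|\dot x^e\|^2/w_j^2.$$

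On a neighborhood of its support, $\|[x_{j+}]_a\|<w_j/10$. At a $j$-blocked point, $\Gamma_l=1$ for all $l\ge j$.

### A.2 Arbitrary queries and exact values

We use the following fact (Anonymous, 2026, Lemma 9).

**Projection fact.** Let $\theta$ be uniform on $\mathbb S^{D-1}$. Choose $M<D$ vectors adaptively, using independent randomness and the preceding exact inner products with $\theta$. The projection of $\theta$ onto their span has expected squared norm at most $M/D$.

To see this, orthonormalize the vectors as they arrive. Given the observations so far, the unobserved part of $\theta$ is rotation invariant in the orthogonal complement. The successive coordinates thus have the same law as fixed coordinates of $\theta$.

**Lemma 6 (Embedding).** *Take a quorum chain with $\|\nabla A_i\|\le\sigma_0$ and $\operatorname{Lip}(\nabla A_i)\le H_0$, where $\sigma_0,H_0>0$. Let $\Lambda>0$ and $\bar F=\frac\Lambda2\|x\|^2+G$. Suppose $\bar F-\min\bar F\ge g$ whenever every coordinate of the last epoch is small. For all $n\ge r$, $\varepsilon>0$, and $N<rET/4$, there is a random $n$-component finite sum $F$ with these properties.*

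1. *It satisfies (1) with $(\sigma,H)=(4\sigma_0,4H_0)$. If $r=1$, its noise is zero.*
2. *It has the same initial gap as $\bar F$. If the curvature of $\bar F$ lies in an interval containing $\Lambda$, that of $F$ lies within $\varepsilon$ of this interval. If $\bar F$ is PL with a constant at most $\Lambda/2$, then $F$ is PL with the same constant.*
3. *Every algorithm using $N$ evaluations has expected gap at least $g/2$.*

*Proof.* Partition $[n]$ into $r$ groups of sizes $n_i\ge n/(2r)$. For an index $b$ in group $i$, put

$$G_b=G+\frac n{rn_i}A_i-\frac1r\sum_{i'}A_{i'}.$$

These functions average to $G$. At a $j$-blocked point, (6) shows that $G_b$ has zero derivative in every small coordinate of the stages $l\ge j$, except possibly $(j,i)$.

Draw independent uniform $\theta_{j,i}\in\mathbb S^{D-1}$. For $X\in(\mathbb R^D)^{mr}$, set $x_{j,i}=\langle\theta_{j,i},X_{j,i}\rangle$ and

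$$f_b(X)=\tfrac\Lambda2\|X\|^2+\big(1-\chi(\|X\|/R_0)\big)G_b(x).$$

*Regularity.* Let $R_0\to\infty$; all estimates are uniform in $D$. Since $G_b$ is Lipschitz, derivatives of the radial cutoff contribute $o(1)$ to second derivatives. Since $G_b-G$ is bounded, they contribute $o(1)$ to the noise. This gives property 1.

Up to $o(1)$, the curvature of $F$ is a convex combination of $\Lambda$ and a curvature of $\bar F$. For $\|X\|\le R_0/4$ we have $F=\bar F(x)+\frac\Lambda2\|X_\perp\|^2$, where $X_\perp$ is orthogonal to the hidden directions. Outside this ball, $F=(\Lambda/2+o(1))\|X\|^2$ and $\|\nabla F\|=(\Lambda+o(1))\|X\|$. This gives property 2. Fix $R_0$ large enough for these conclusions and for every exterior point to have gap at least $g$.

*Information.* Queries with $\|X\|\ge R_0$ have instance-independent answers. At every other query, give the algorithm all of $x$. Maintain a current stage $j$, initially one. On an evaluation in group $i$, disclose $\theta_{j,i}$. Once more than $r/4$ directions of stage $j$ have been disclosed, disclose the rest and increase $j$.

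Stop and declare failure if a query or output of norm below $R_0$ has an undisclosed coordinate that is not small. Before failure, each query of norm below $R_0$ is $j$-blocked. Its gradient and both function values can therefore be computed from $X$, $x$, and the disclosed directions.

Fix one direction and condition on the others and on the algorithm's randomness. Until disclosure or failure, this direction affects the interaction only through inner products. Counting the output, there are at most $N+1$ of them. The projection fact, Markov's inequality, and a union bound give failure probability at most

$$\frac{mrR_0^2(N+1)}{a^2D}.$$

Choose $D$ to make this at most $1/2$. At most $4N/r<ET$ stages are completed, so no direction of the last epoch is disclosed. Without failure, the output has gap at least $g$. $\square$

## B CONVEX OBJECTIVES AND SMOOTH COMPONENTS

**Proposition 7.** *For all $r,T,E\ge1$ and $\rho=1/2$, there is a quorum chain satisfying the hypotheses of Lemma 6 with*

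$$\sigma_0=H_0=C\sqrt r,\qquad g=cT4^{-E}.$$

*Its initial gap is at most $CT$. Both $\Lambda$ and the curvature of $\bar F$ lie in $[c/T^2,C]$.*

### B.1 A nested smoothed maximum

Let $U_1,\dots,U_T$ be independent, with density $\nu(t)\propto\exp(-1/(1-t^2))$ on $(-1,1)$. For $z\in\mathbb R^T$, define

$$h(z)=\mathbb E\max_{j\le T}(z_j+U_j-3j),\qquad p_j=\partial_jh.$$

The function $h$ is smooth, convex, and coordinatewise nondecreasing. The number $p_j$ is the probability that $j$ attains the maximum. Moreover,

$$\sum_jp_j=1,\qquad\|\nabla p_j\|_1\le C,\qquad\|\nabla^2p_j\|_{\rm op}\le C. \tag{8}$$

For the middle bound, $0\le\partial_jp_j\le\|\nu\|_\infty$, the other partial derivatives are nonpositive, and all of them sum to zero. For the last, put $s=\nu'/\nu$ and differentiate the product density twice:

$$|\nabla^2p_j[v,v]|\le\mathbb E\Big(\sum_lv_ls(U_l)\Big)^2+\sum_lv_l^2\,\mathbb E|s'(U_l)|\le C\|v\|^2.$$

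Choose a smooth convex $J$ with $J(t)=0$ for $t\le-1$ and $J(t)=t$ for $t\ge1$. For $z=(z^0,\dots,z^E)\in\mathbb R^m$, put $h_e=h(z^e)$, $\Psi_{E+1}=0$, and

$$Z_e=\tfrac14\Psi_{e+1}-h_e-6T,\qquad\Psi_e=2h_e+6T+J(Z_e),\qquad\Psi=\Psi_0. \tag{9}$$

Each step is convex and nondecreasing in $(h_e,\Psi_{e+1})$, since $0\le J'\le1$. Hence $\Psi$ is convex and nondecreasing. Its derivatives of orders one to three are bounded. For a stage $j$ in epoch $e$, write $p_j$ for the corresponding partial derivative of $h$ at $z^e$.

The chain rule gives

$$\frac{\partial\Psi}{\partial h_e}=4^{-e}\big(2-J'(Z_e)\big)\prod_{b<e}J'(Z_b).$$

The same formula for $\Psi_{b+1}$ shows that $|\partial Z_b/\partial h_e|\le2\cdot4^{b-e}$ for $b\le e$. This derivative is zero for $b>e$. Differentiating the product then gives

$$\Big|\frac{\partial^2\Psi}{\partial h_e\partial h_{e'}}\Big|\le C4^{-e}\sum_{b\le\min(e,e')}4^{b-e'}\le C4^{-\max(e,e')}. \tag{10}$$

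Combining this with (8) and $w_j=2^{-e}$ yields

$$0\le\partial_j\Psi\le2w_j^2,\qquad\sum_l\frac{|\partial_j\partial_l\Psi|}{w_jw_l}\le C. \tag{11}$$

We also need coefficients that ignore later epochs. Define $Z_b^{(e)}$ for $b<e$ by starting recursion (9) from $\Psi_e=2h_e+6T$. For $j$ in epoch $e$, put

$$Q_j(z)=p_j\prod_{b<e}J'\big(Z_b^{(e)}\big)\in[0,1].$$

The estimates above apply to each truncated recursion. In particular, the second derivative of $Z_b^{(e)}$ in $(h_{e_1},h_{e_2})$ is at most $C4^{b-\max(e_1,e_2)}$ in magnitude, and vanishes unless $b<\min(e_1,e_2)$. Summing these geometric bounds, the product in $Q_j$ has all first and second partial derivatives in $(h_0,\dots,h_e)$ bounded by $C$. With (8), for every $b\le e$,

$$\|\nabla_{z^b}Q_j\|_1\le C,\qquad|\nabla^2Q_j[v,v]|\le C\Big(\sum_{b\le e}\|v^b\|\Big)^2. \tag{12}$$

### B.2 The quorum gate

For $\alpha\ge a$, define

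$$z_j^\alpha(x)=-\frac1{w_j\sqrt r}\sum_i\big[x_{j,i}-\alpha\varphi(x_{j,i}/\alpha)\big]+\frac12\sqrt{1+\frac{\|[x_j]_a\|^2}{w_j^2}}. \tag{13}$$

Let $\bar z_j$ be the same expression with the term $\alpha\varphi$ omitted. The square root is the norm of a vector of nonnegative convex functions, so $\bar z_j$ is convex. Direct differentiation gives

$$|\dot z_j^\alpha|,\ |\dot{\bar z}_j|\le\frac{2\|\dot x_j\|}{w_j},\qquad0\le\ddot{\bar z}_j\le\frac{\|\dot x_j\|^2}{w_j^2}. \tag{14}$$

Each $z_j^\alpha$ has zero derivative in every small coordinate. Each bracket in (13) has magnitude at most $(|x_{j,i}|-a)_+$.

Suppose $x$ is $j$-blocked, with $j$ in epoch $e$. Cauchy–Schwarz gives $z_j^a\ge0$, and $z_l^a=1/2$ for $l>j$. No later stage of epoch $e$ can then attain the maximum defining $h$. Also $h_b\ge-3T$ for $b\ge e$, and $h_b\le0$ for $b>e$.

If $b\ge e$ and $\Psi_{b+1}\le6T$, then $Z_b\le-3T/2$, so $\Psi_b=2h_b+6T$. Backward induction gives this identity for all $b\ge e$. The full recursion and its truncations at these epochs therefore agree, and

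$$\partial_l\Psi(z^a)=2w_l^2Q_l(z^a)\quad(l\ge j),\qquad Q_l(z^a)=0\quad(l>j). \tag{15}$$

### B.3 Linearization and convexity

Put $d=\bar z-z^a$, so that $d_j=-\frac a{w_j\sqrt r}\sum_i\varphi(x_{j,i}/a)$. Define

$$\Phi(x)=\Psi(z^a)+\langle\nabla\Psi(z^a),d\rangle.$$

In a small coordinate,

$$\partial_{l,i}\Phi=-\frac{\partial_l\Psi(z^a)}{w_l\sqrt r}. \tag{16}$$

With all derivatives of $\Psi$ evaluated at $z^a$, two differentiations give

$$\ddot\Phi=\nabla^2\Psi[\dot{\bar z},\dot{\bar z}]+\langle\nabla\Psi,\ddot{\bar z}\rangle-\nabla^2\Psi[\dot d,\dot d]-\nabla^2\Psi[\ddot d,d]+\nabla^2\Psi[\ddot{\bar z},d]+\nabla^3\Psi[\dot z^a,\dot z^a,d].$$

The first two terms lie in $[0,C\|\dot x\|^2]$, by convexity, (11), and (14). Let $v$ be the restriction of $\dot x$ to coordinates with $|x_{j,i}|\le2a$. Then

$$|d_j|\le\frac{2a\sqrt r}{w_j},\qquad|\dot d_j|\le\frac{\|v_j\|}{w_j},\qquad|\ddot d_j|\le\frac{C\|v_j\|^2}{aw_j\sqrt r}.$$

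The row-sum bound (11) makes the third and fourth terms $O(\|v\|^2)$. In the fourth, the factors $a\sqrt r$ cancel. The last two terms are $o(1)\|\dot x\|^2$ as $a\to0$, uniformly in $x$ for fixed $r,T,E$. Hence, for a universal $K$,

$$-K\|v\|^2-o(1)\|\dot x\|^2\le\ddot\Phi\le(K+o(1))\|\dot x\|^2.$$

Set $\mu_0=1/(100T^2)$. Let $W(0)=W'(0)=0$ and $W''(t)=\mathbf 1\{2a<|t|<Y\}$, with $Y$ chosen below. Define

$$G=\Phi-K\sum_{j,i}W(x_{j,i}),\qquad\Lambda=K+\mu_0.$$

The function $G$ is Lipschitz. In $\bar F=\frac\Lambda2\|x\|^2+G$, the terms other than $\Phi$ have second derivative at least $K\|v\|^2+\mu_0\|\dot x\|^2$. For small enough $a$, the curvature of $\bar F$ therefore lies in $[\mu_0/2,C]$.

### B.4 The minimizer and the gap

Let $u(y)=-r^{-1/2}\sum_iy_i+\frac12\sqrt{1+\|y\|^2}$, applied stagewise. As $a\to0$, $\bar F$ converges locally uniformly to the strongly convex function

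$$F_0(x)=\Psi\big((u(x_j/w_j))_j\big)+\frac{\mu_0}2\|x\|^2+\frac K2\sum_{j,i}(|x_{j,i}|-Y)_+^2.$$

Let $y^*\in(\mathbb R^r)^T$ minimize $h(u(y))+\frac{\mu_0}2\|y\|^2$, and put $h^*=h(u(y^*))$. Setting every coordinate to $s/\sqrt r$, with $s\ge0$, gives value at most $-s/2+\mu_0Ts^2/2$. The choice $s=50T$ shows that

$$h^*+\tfrac{\mu_0}2\|y^*\|^2\le-12T.$$

A maximum is at least an average, so $h^*\ge-\|y^*\|/\sqrt T-3T$. These two inequalities imply

$$9T^{3/2}\le\|y^*\|\le CT^{3/2},\qquad-CT\le h^*\le-12T.$$

Fix $Y=1+\|y^*\|$, and consider the point $x^e=2^{-e}y^*$. If $\Psi_{e+1}\in[\frac43h^*,0]$, then $Z_e\ge\frac23|h^*|-6T>1$. In that case $\Psi_e=h^*+\Psi_{e+1}/4$ lies in the same interval. By induction, $\Psi=\sum_e4^{-e}h_e$ near this point. The point is therefore stationary for $F_0$ and is its minimizer.

It follows that $\min F_0\ge-CT$. The induction in Section B.2 gives $F_0(0)\le6T$. Uniform strong convexity makes the minimum and minimizer of $\bar F$ converge to those of $F_0$. For small enough $a$, the initial gap is thus at most $CT$, and every point whose last epoch is small has gap at least

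$$\frac{\mu_0}4\big(8\cdot2^{-E}T^{3/2}\big)^2\ge cT4^{-E}.$$

Fix such an $a$.

### B.5 Components with a moving threshold

Put $\alpha(t)=\max\{a,|t|/\sqrt r\}$ and define

$$A_i(x)=-2\sqrt r\sum_jw_j\Gamma_j(x)I_{j,i}(x),\qquad I_{j,i}(x)=\int_0^{x_{j,i}}\varphi'(t/w_j)\,Q_j\big(z^{\alpha(t)}(x)\big)\,dt. \tag{17}$$

*Ownership.* In a small coordinate, only an upper limit of integration contributes to the derivative, and $\alpha=a$ there. At a $j$-blocked point, for small $(l,i)$ with $l\ge j$, this gives

$$\partial_{l,i}A_{i'}=-\mathbf 1\{i'=i\}\,2\sqrt r\,w_lQ_l(z^a).$$

Since $W'$ vanishes in small coordinates, (15) and (16) prove (6).

*Sparsity.* Fix a point and an epoch, and let $j$ be its first stage for which the point lies in the support of $\Gamma_j$. Earlier terms of this epoch vanish nearby. By (7), each later stage $l$ of the epoch has $z_l^\alpha\in[0.4,0.61]$ nearby, for every $\alpha\ge a$. Stage $j+1$ then beats every stage $l\ge j+2$ of the epoch in the maximum, so $Q_l=0$. Locally, at most two terms per epoch survive.

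*Derivative bounds.* Fix $j$ in epoch $e$. Write $w=w_j$, $I=I_{j,i}$, and

$$V_e=\sum_{b\le e}2^{b-e}\|\dot x^b\|^2.$$

Let $q(t,x)$ be the integrand in (17). It is bounded by one and vanishes for $|t|\ge2w$, so $|I|\le2w$. By (12), (14), and Cauchy–Schwarz, for fixed $t$,

$$|\dot q|\le C\sqrt{V_e}/w,\qquad\big|\nabla^2Q_j[\dot z^{\alpha(t)},\dot z^{\alpha(t)}]\big|\le CV_e/w^2.$$

In particular, $|\dot I|\le C\sqrt{V_e}$.

The derivative of $\alpha\varphi(x/\alpha)$ in $\alpha$ is bounded, and $|\alpha'|\le r^{-1/2}$. Hence $|\partial_tz_l^{\alpha(t)}|\le C/w_l$. The first bound in (12), summed over epochs, gives $|\partial_tq|\le C/w$. The terms of $\ddot I$ coming from the upper limit are therefore at most

$$\sup|\partial_tq|\,\dot x_{j,i}^2+2\sup|\dot q|\,|\dot x_{j,i}|\le CV_e/w.$$

The integral of the $\nabla^2Q_j$ term has the same bound.

It remains to integrate $\langle\nabla Q_j,\ddot z^{\alpha(t)}\rangle$. From (13),

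$$|\ddot z_l^\alpha|\le\frac{\|\dot x_l\|^2}{w_l^2}+\frac C{w_l\sqrt r}\sum_{i'}\dot x_{l,i'}^2\frac{\mathbf 1\{\alpha\le|x_{l,i'}|\le2\alpha\}}\alpha.$$

For every real $s$,

$$\int_0^\infty\frac{\mathbf 1\{\alpha(t)\le|s|\le2\alpha(t)\}}{\alpha(t)}\,dt\le\sqrt r\,(1+\log2). \tag{18}$$

Indeed, $t\le a\sqrt r$ contributes at most $\sqrt r$. On the remainder, the integrand is $\sqrt r/t$ on an interval whose endpoints have ratio at most two. Since $|\partial_lQ_j|\le C$, the remaining contribution to $\ddot I$ is at most

$$C\sum_{l\text{ in epochs }\le e}\|\dot x_l\|^2\Big(\frac w{w_l^2}+\frac1{w_l}\Big)\le\frac{CV_e}w.$$

Including $\Gamma_j$, each term of (17) has gradient norm at most $C\sqrt r\,2^{-e}$ and second derivative at most $C\sqrt r\,V_e$ in magnitude. Sparsity and $\sum_eV_e\le2\|\dot x\|^2$ give $\|\nabla A_i\|\le C\sqrt r$ and $\operatorname{Lip}(\nabla A_i)\le C\sqrt r$. Each $A_i$ is bounded. This proves Proposition 7. $\square$

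## C GRADIENT-DOMINATED AND WEAKLY COUPLED OBJECTIVES

**Proposition 8.** *Suppose $\rho=1/2$, or $T=1$ and $0<\rho\le1/2$. There is a quorum chain satisfying the hypotheses of Lemma 6 with*

$$\Lambda=2,\qquad\sigma_0=C\sqrt r,\qquad H_0=C\rho\sqrt r,\qquad g=T\rho^{2E}/2.$$

*Its objective is $C$-smooth and has initial gap at most $CT$. If $\rho=1/2$, it is PL with constant $c/T$. If $T=1$, its curvature lies in $[2-C\rho,2+C\rho]$.*

*Proof.* Set $w_0=1/\rho$ and $y_{j,i}=\sqrt r\,x_{j,i}/w_j$. Define

$$\gamma_1=1,\qquad\gamma_{j+1}=\chi\Big(\frac1r\sum_i\chi(y_{j,i})\Big),\qquad M_j=\frac1r\sum_i(y_{j,i}-1)^2,$$

$$\bar F=\sum_j\left[w_j^2M_j+2w_jw_{j-1}(1-\gamma_j)\,\frac1r\sum_i\Big(2+\varphi\Big(\frac{\sqrt r\,x_{j,i}}{w_{j-1}}\Big)\Big)\right], \tag{19}$$

$$G=\bar F-\|x\|^2,\qquad A_i=-2\sqrt r\sum_jw_jw_{j-1}\gamma_j\Gamma_j\,\varphi(x_{j,i}/w_{j-1}).$$

*Ownership.* The function $G$ is Lipschitz. In a small coordinate, $\partial_{l,i}G=-2w_l\gamma_l/\sqrt r$ and $\partial_{l,i}A_{i'}=-\mathbf 1\{i'=i\}2\sqrt r\,w_l\gamma_l\Gamma_l$. At a $j$-blocked point, $\gamma_l=0$ for $l>j$. This proves (6).

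*Smoothness.* Both $\gamma_j$ and the last average in (19) are bounded. Their gradients have norm at most $C/w_{j-1}$, and their Hessians at most $C/w_{j-1}^2$. The second summand in (19) thus has Hessian norm at most $Cw_j/w_{j-1}$, and it involves only stages $j-1$ and $j$. This proves both curvature claims.

If $\|[x_l]_a\|<w_l/10$, then $\gamma_{l+1}=0$. Indeed, $y_{l,i}>1/4$ forces $(|x_{l,i}|-a)_+>w_l/(5\sqrt r)$, which can hold for at most $r/4$ indices. As in Section B.5, at most two terms of $A_i$ per epoch survive locally.

Each such term has gradient norm at most $C\sqrt r\,w_j$ and gradient Lipschitz constant at most $C\rho\sqrt r$. Here we use $\Gamma_j\equiv1$ when $T=1$, and $w_{j-1}\le2w_j$ when $\rho=1/2$. Each term involves at most two adjacent epochs. Summing gives $\sigma_0$ and $H_0$.

*Gaps.* We have $\bar F\ge\sum_jw_j^2M_j$, and $\bar F=0$ when all $y_{j,i}=1$. The initial gap is at most $CT$. If the last epoch is small, each of its stages has $M_j\ge1/2$, which gives $g$.

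*PL inequality.* Let $\rho=1/2$, and let $j$ be the first stage with $M_j>1/16$. For $l<j$, at least three quarters of the $y_{l,i}$ are at least $1/2$, so $\gamma_{l+1}\equiv1$ nearby. Stage $l$ contributes exactly $w_l^2M_l=\|\nabla_l\bar F\|^2/4$ to $\bar F$. If no such $j$ exists, this proves the inequality.

Otherwise, $\gamma_j\equiv1$ nearby. Derivatives through $\gamma_{j+1}$ are nonpositive and occur only where $y_{j,i}\le1/2$. They have the same sign as the derivative of $M_j$, so

$$\|\nabla_j\bar F\|^2\ge4w_j^2M_j\ge w_j^2/4.$$

For $l>j$, the derivative bounds give $\|\nabla_l\bar F\|\ge2w_l\sqrt{M_l}-Cw_l$. Stage $l$ therefore contributes at most $\|\nabla_l\bar F\|^2+Cw_l^2$. Since $\sum_{l>j}w_l^2\le CTw_j^2$, we obtain $\bar F\le CT\|\nabla\bar F\|^2$. $\square$

## D PARAMETER CHOICES FOR THE LOWER BOUNDS

### D.1 Four basic bounds

Replace every component by $\gamma f_b(\sqrt{s/\gamma}\,X)$. This multiplies gaps by $\gamma$ and the noise radius by $\sqrt{s\gamma}$. It multiplies curvature, the PL constant, and noise smoothness by $s$. For any integer $1\le r\le n$, Lemma 6 now gives the first three bounds below. Averaging over the hidden directions yields a fixed hard instance.

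**(I)** If $1\le T\le c\sqrt{k_r}$ and $\xi=\min\{\Delta/\eta,S/(rT)\}\ge C$, strongly convex objectives require $\Omega(rT\log\xi)$ evaluations.

Use Proposition 7 with $s\asymp\mu T^2$ and $\gamma=c'\eta\xi/T$, for a small universal $c'$. The initial gap is $O(c'\eta\xi)\le\Delta$. The squared noise radius is $O(c'r\mu T\eta\xi)\le\sigma^2$. The restriction on $T$ enforces $L$ and $H$. The expected final gap is $\Omega(\eta\xi4^{-E})$, which exceeds $\eta$ for some $E\asymp\log\xi$.

**(II)** If $1\le T\le ck_r$ and $\xi=\min\{\Delta/\eta,S/r\}\ge C$, PL objectives require $\Omega(rT\log\xi)$ evaluations.

Use Proposition 8 with $\rho=1/2$, $s\asymp\mu T$, and $\gamma=c'\eta\xi/T$. The squared noise radius is now $O(c'r\mu\eta\xi)$, and the other checks are the same.

**(III)** If $0<\rho\le c\min\{1,k_r\}$ and $\xi=\min\{\Delta/\eta,S/r\}$, strongly convex objectives require $\Omega\big(r\lfloor\log(c\xi)/\log\rho^{-2}\rfloor\big)$ evaluations.

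Use Proposition 8 with $T=1$, $s=2\mu/3$, and $\gamma=c'\eta\xi$. The unscaled curvature lies in $[3/2,3]$, so $\kappa\ge2$ suffices. The noise smoothness is $O(\mu\rho\sqrt r)\le H$, and the expected final gap is $\Omega(\eta\xi\rho^{2E})$.

When $r=1$ the noise vanishes. In that case (I)–(III) can be applied with $\sigma=H=\infty$, whatever their prescribed values.

**(IV)** Strongly convex objectives require $\Omega(\min\{n,S\})$ evaluations if $S\ge108$, even for $H=0$.

Take $r=\min\{n,\lfloor S/108\rfloor\}$ groups as in Lemma 6, with independent uniform directions $\theta_i$ in separate blocks. With $\beta^2=12r\mu\eta$, assign to group $i$ the loss

$$\frac\mu2\|X\|^2-\frac{\beta n}{rn_i}\langle\theta_i,X_i\rangle.$$

The noise is constant, with norm at most $3\beta\le\sigma$. The minimizer has blocks $X_i^*=\beta\theta_i/(\mu r)$, and the initial gap is $6\eta$.

After at most $r/2$ evaluations, at least half of the groups are unseen. For large $D$, the projection fact shows that, with probability at least $1/2$, all unseen groups satisfy $|\langle\theta_i,\widehat X_i\rangle|\le\|\widehat X_i\|/2$. Each then has $\|\widehat X_i-X_i^*\|^2\ge\frac34\|X_i^*\|^2$. The expected gap is at least $\frac3{16}\cdot6\eta>\eta$.

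### D.2 Assembly

It suffices to prove each term of a rate separately. Choose the accuracy constant so that $\Delta/\eta$ is sufficiently large.

*Theorem 2.* Taking $r=1$ gives $\Omega(\sqrt\kappa\log(\Delta/\eta))$, from (I) for large $\kappa$ and from (III) for bounded $\kappa$. Together with (IV), this also gives $\Omega(\min\{n,S\})$ for every $S$.

The last term of (4) is at most $S$, so we may assume $S\ge Cn$ and $H>0$. For large $k_n$, apply (I) with

$$r=n,\qquad T=\big\lfloor\min\{c\sqrt{k_n},\,S/(Cn)\}\big\rfloor.$$

If the first entry is smaller, $T\asymp\tau$ and we obtain the required term. Otherwise we obtain $\Omega(S)$, which also suffices.

For bounded $k_n$, use (III) with $r=n$ and $\rho=c\min\{1,k_n\}$. Then $\log(1/\rho)\asymp1/\tau$. The bound $\Omega(n)$ absorbs the floor and the constant inside the logarithm.

*Theorem 1.* Let $c_0$ be the accuracy constant of Theorem 2. Take $\Delta=\eta/c_0$ and $\mu=2\Delta/R^2$. Strong convexity places the minimizer within radius $R$, and $\kappa\ge2$ when $\eta\le c_0LR^2/4$. Since $\tau\ge\sqrt{k_n}$, (4) is at least a constant times $\sqrt\kappa+\min\{S,n(1+\sqrt{k_n})\}$. This is (3).

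*Theorem 4.* Strongly convex instances are PL. The deterministic term follows from (II) or (III) with one group. It dominates (5) if $S$ is bounded by a universal constant.

Otherwise (IV) gives $\Omega(r)$. Use $r'=\min\{n,\lfloor S/C\rfloor\}\asymp r$ groups, so that $k_{r'}\ge k_r$. For large $k_r$, apply (II) with $T=\lfloor ck_r\rfloor$. For bounded positive $k_r$, apply (III) with $\rho=c\min\{1,k_r\}$ and absorb the floor as before. Either case gives the last term of (5).

*Corollary 5.* Take $r=n\ge4$ in Lemma 6. One visit can finish a stage and disclose one direction of the next. That single direction does not exceed $r/4$, so the visit can do nothing further. Thus $V$ visits complete at most $8V/r$ stages. The total evaluation budget affects only $D$. The choices in (I) and (III) give $\Omega(n\sqrt{k_n}\log(\Delta/\eta))$ visits. $\square$

## E ALGORITHMS AND MATCHING UPPER BOUNDS

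Every sampled index below is fresh and uniform. Given an *anchor* $\widetilde x$ with known exact gradient, the estimator

$$\nabla F(\widetilde x)+\nabla f_i(x)-\nabla f_i(\widetilde x) \tag{20}$$

is unbiased and has variance at most $H^2\|x-\widetilde x\|^2$.

### E.1 An accelerated inner step

**Lemma 9.** *Let $\psi$ be convex and $L'$-smooth. Suppose an unbiased gradient oracle has variance at most $V+H'^2\|x-z\|^2$. Let $\beta>0$ and $B\ge\max\{1,24H'^2/\beta^2\}$. With $O(B+\sqrt{L'/\beta})$ calls, one can produce $\bar u,z^+$ such that, for every fixed $v$,*

$$\mathbb E\big[\psi(\bar u)-\psi(v)+\beta\|z^+-v\|^2\big]\le\beta\|z-v\|^2+\frac{4V}{\beta B}. \tag{21}$$

*Proof.* Put $q=\lceil\sqrt{8L'/\beta}\rceil$, $b=\lceil B/q\rceil$, and $N_t=t(t+1)/2$. Start from $u_0=\bar u_0=z$. For $t=1,\dots,q$, let $g_t$ average $b$ oracle calls at $x_t=(N_{t-1}\bar u_{t-1}+tu_{t-1})/N_t$, and set

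$$u_t=\arg\min_u\Big\{t\langle g_t,u\rangle+\frac{t\beta}2\|u-z\|^2+\frac{\beta N_q}2\|u-u_{t-1}\|^2\Big\},\qquad\bar u_t=\frac{N_{t-1}\bar u_{t-1}+tu_t}{N_t}.$$

Write $d_t=u_t-u_{t-1}$ and $e_t=g_t-\nabla\psi(x_t)$. Smoothness, convexity, and $t^2\le2N_t$ give

$$N_t\psi(\bar u_t)-N_{t-1}\psi(\bar u_{t-1})\le t\psi(v)+t\langle g_t-e_t,u_t-v\rangle+L'\|d_t\|^2.$$

Optimality of $u_t$ gives

$$\begin{aligned}t\langle g_t,u_t-v\rangle={}&\tfrac{t\beta}2\big(\|v-z\|^2-\|u_t-z\|^2-\|u_t-v\|^2\big)\\&+\tfrac{\beta N_q}2\big(\|u_{t-1}-v\|^2-\|u_t-v\|^2-\|d_t\|^2\big).\end{aligned}$$

We have $L'\le\beta N_q/4$ and $\mathbb E\langle e_t,u_{t-1}-v\rangle=0$. Also

$$t|\langle e_t,d_t\rangle|\le\frac{\beta N_q}4\|d_t\|^2+\frac{t^2\|e_t\|^2}{\beta N_q}.$$

Sum over $t$ and divide by $N_q$. Put $\bar u=\bar u_q$, $z^+=(u_q+\bar u_q)/2$, and $\mathcal D=\sum_tt\,\mathbb E\|u_t-z\|^2$. By Jensen's inequality, the left side of (21) is at most

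$$\beta\|z-v\|^2-\frac{\beta\mathcal D}{2N_q}+\frac{\sum_tt^2\,\mathbb E\|e_t\|^2}{\beta N_q^2}.$$

Convexity of the squared norm gives $N_t\mathbb E\|x_t-z\|^2\le3\mathcal D$. Hence

$$\sum_tt^2\,\mathbb E\|e_t\|^2\le\frac{2qN_qV+6qH'^2\mathcal D}b.$$

Since $bq\ge B\ge24H'^2/\beta^2$, the total coefficient of $\mathcal D$ is nonpositive. The remaining error is at most $4V/(\beta B)$. $\square$

### E.2 Convex objectives

Fix $\lambda>0$ with $\lambda\ge L_n$, and let $y_0=z_0$ be the starting point. At outer step $j$, set $\alpha=2/(j+1)$ and apply Lemma 9 to

$$\psi(u)=\alpha^{-1}F\big((1-\alpha)y_{j-1}+\alpha u\big),\qquad z=z_{j-1},\qquad\beta=\alpha\lambda.$$

If $\lambda\ge H/\sqrt n$, use (20) anchored at $(1-\alpha)y_{j-1}+\alpha z_{j-1}$. Then $L'=\alpha L$, $H'=\alpha H$, $V=0$, and $B=24n$ is admissible. Otherwise $\lambda\ge L$, and $O(1)$ exact gradients suffice. Either way, the step costs $O(n+\sqrt{L/\lambda})$.

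Set $y_j=(1-\alpha)y_{j-1}+\alpha\bar u$ and $z_j=z^+$. Conditionally on the past, (21) and convexity give

$$\mathbb E\Big[\frac{F(y_j)-F_\star}{\alpha^2}+\lambda\|z_j-x_\star\|^2\Big]\le\frac{1-\alpha}{\alpha^2}\big(F(y_{j-1})-F_\star\big)+\lambda\|z_{j-1}-x_\star\|^2.$$

Since $(1-\alpha)/\alpha^2=(j^2-1)/4$, this telescopes to

$$\mathbb EF(y_M)-F_\star\le\frac{4\lambda\,\mathbb E\|y_0-x_\star\|^2}{(M+1)^2}. \tag{22}$$

Take $\lambda=\max\{L_n,\eta/R^2\}$ and $M=\lceil2\sqrt{\lambda R^2/\eta}\rceil$. The cost is $O(n+n\sqrt{L_nR^2/\eta}+\sqrt{LR^2/\eta})$.

Alternatively, apply Lemma 9 once to $F$ with ordinary samples, $V=\sigma^2$, and $\beta=\eta/(2R^2)$. This costs $O(\sqrt{LR^2/\eta}+\sigma^2R^2/\eta^2)$. The cheaper method attains (3). $\square$

### E.3 Restarts for strong convexity

Suppose the current point has expected gap at most $\delta$. Its expected squared distance to $x_\star$ is at most $2\delta/\mu$. Each of the following halves the bound $\delta$.

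- **(a) Ordinary samples.** Lemma 9 with $\psi=F$ and $\beta=\mu/8$ costs $O(\sqrt\kappa+\sigma^2/(\mu\delta))$.
- **(b) Fresh anchors.** Equation (22) with $\lambda=\max\{\mu,L_n\}$ and $M=\lceil4\sqrt{\lambda/\mu}\rceil$ costs $O(\sqrt\kappa+n\sqrt{1+k_n})$.
- **(c) An old anchor.** Suppose $\widetilde x$ has expected gap at most $\widetilde\delta\ge\delta$. Apply Lemma 9 with $\psi=F$, estimator (20), $\beta=\mu/8$, $H'^2=2H^2$, and $V=2H^2\|z-\widetilde x\|^2$. Since $\mathbb EV\le16H^2\widetilde\delta/\mu$, this costs $O(\sqrt\kappa+(H/\mu)^2\widetilde\delta/\delta)$.

Run these steps for the values $\delta=2^{-j}\Delta>\eta$. The terms $\sqrt\kappa$ sum to the first term of (4).

If $k_n\ge1$, choose the cheaper of (a) and (b). The other costs sum to

$$O\Big(\sum_\delta\min\Big\{\frac{\sigma^2}{\mu\delta},n\tau\Big\}\Big)=O\Big(n\tau\log\Big(1+\min\Big\{\frac\Delta\eta,\frac S{n\tau}\Big\}\Big)\Big).$$

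If $k_n<1$, then $(H/\mu)^2=nk_n^2$. Use (a) while $\sigma^2/(\mu\delta)\le n$, at total statistical cost $O(\min\{n,S\})$. Further steps occur only if $S>n$, and their number is $O(\log(1+\min\{\Delta/\eta,S/n\}))$.

For those steps use (c), refreshing the anchor every $\lceil\log_2(1+k_n^{-2})\rceil\asymp1/\tau$ halvings. When $H=0$, one anchor suffices. Each anchor and all its associated statistical costs total $O(n)$. This proves (4). $\square$

### E.4 PL restarts

Start with expected gap at most $\delta$. Take $q=\lceil8\kappa\rceil$ steps $x_{t+1}=x_t-v_t/(2L)$. Every $q'$ steps, reset $v_t$ to an estimate with mean-square error at most $\mu\delta/2$. Between resets, add to $v_{t-1}$ the average of $b=\max\{1,\lceil q'H^2/L^2\rceil\}$ sampled differences $\nabla f_i(x_t)-\nabla f_i(x_{t-1})$.

For $e_t=v_t-\nabla F(x_t)$, orthogonality of the martingale increments gives

$$\sum_{t<q}\mathbb E\|e_t\|^2\le\frac{q\mu\delta}2+\frac14\sum_{t<q}\mathbb E\|v_t\|^2.$$

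Smoothness gives $4L(F(x_t)-F(x_{t+1}))\ge\|\nabla F(x_t)\|^2+\frac12\|v_t\|^2-\|e_t\|^2$. Summing,

$$\sum_{t<q}\mathbb E\big[\|\nabla F(x_t)\|^2+\tfrac14\|v_t\|^2\big]\le4L\delta+\frac{q\mu\delta}2\le q\mu\delta. \tag{23}$$

By the PL inequality, a uniformly chosen iterate has expected gap at most $\delta/2$. By (23) and Cauchy–Schwarz, its expected squared distance from $x_0$ is $O(\delta/\mu)$.

A reset costs at most $r_\delta=\min\{n,1+2\sigma^2/(\mu\delta)\}$, using an exact gradient or a minibatch. Take $q'=\lfloor L\sqrt{r_\delta}/H\rfloor$, clipped to $[1,q]$. No differences are needed when $q'=1$. One halving then costs

$$O\big(\kappa+r_\delta+\min\{\kappa r_\delta,(H/\mu)\sqrt{r_\delta}\}\big). \tag{24}$$

Apart from $O(\kappa)$ per halving, the steps with $\sigma^2/(\mu\delta)\le n$ sum geometrically to $O(r(1+k_r))$, which is bounded by (5). Further steps occur only if $S>n$, in which case $r=n$. Their number is $O(\log(1+\min\{\Delta/\eta,S/n\}))$. If $k_n\ge1$, each costs $O(\kappa+n\widehat\tau)$ by (24).

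If $k_n<1$, take $q'=q$ and perform each reset with (20), using an old anchor as in (c). The displacement bound after (23) and Minkowski's inequality keep the expected squared distance from that anchor at $O(\widetilde\delta/\mu)$. A halving therefore costs $O(\kappa+nk_n^2\widetilde\delta/\delta)$. The refresh schedule of Section E.3 again costs $O(n)$ per anchor, with order $1/\widehat\tau$ halvings between refreshes. This proves (5). $\square$
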